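# Double/Debiased Machine Learning without Consistent Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem on double/debiased machine learning (DML), due to Chernozhukov et al. (2018), asks two things of the nuisance learner. The bias it induces in the score must be $o(N^{-1/2})$, and the learned score must converge. We remove the second requirement and put no stability, locality or complexity condition in its place. Ordinary cross-fitting can then fail to be asymptotically normal, however often it is repeated. We construct a convex combination of ordinary split-sample estimators that is asymptotically normal uniformly over the model, together with a consistent variance estimator. If the learner is trained on a fraction $1-1/K$ of the data, the asymptotic variance is at most $\kappa_K=K(1-1/K)^{K-1}$ times the largest variance of the influence functions that the learner produces. A single split gives the factor $K$. Since $\kappa_2=1$, training on half of the data costs nothing by this measure. We prove that no estimator improves on $\kappa_K$. When the learner is consistent, our estimator is first-order equivalent to DML.

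## 1. Introduction and Motivation

### 1.1 Motivation

Let $W_1,\dots,W_N$ be i.i.d., and let $\theta_0\in\mathbb R^d$, with $d$ fixed, solve $\mathrm E\psi(W;\theta_0,\eta_0)=0$ for a linear score
$$\psi(W;\theta,\eta)=\psi^a(W;\eta)\theta+\psi^b(W;\eta).$$
A learner trained on $N-N/K$ observations returns an estimate of $\eta_0$ that lies in a set $\mathcal T_N$ with high probability. Theorem 3.1 of Chernozhukov et al. (2018), hereafter CCDDHNR, shows that the $K$-fold cross-fitted estimator is asymptotically normal. Apart from moment and non-degeneracy conditions, the proof uses two properties. The first follows from Neyman orthogonality and a second-order rate condition:
$$\sup_{\eta\in\mathcal T_N}\|\mathrm E\psi(W;\theta_0,\eta)\|=o(N^{-1/2}).\tag{1.1}$$
The second is consistency:
$$r_N=\sup_{\eta\in\mathcal T_N}\|\mathrm E[\psi^a(W;\eta)-\psi^a(W;\eta_0)]\|\to0,\qquad r_N'=\sup_{\eta\in\mathcal T_N}\|\psi(\cdot;\theta_0,\eta)-\psi(\cdot;\theta_0,\eta_0)\|_{P,2}\to0.\tag{1.2}$$
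The purpose of this paper is to remove (1.2).

**Example 1 (Randomized Experiment).** With a known propensity score, the doubly robust score for the average treatment effect has mean zero for every outcome regression. Thus (1.1) holds automatically. Condition (1.2) need not hold. It generally fails for least squares with $N/4$ regressors, for nearest-neighbor regression with a fixed number of neighbors, and for fully grown trees. ∎

The same situation arises for the value of an optimal policy when some units are indifferent to treatment; see Section 4.

**Failure of Cross-Fitting.** In Example 1, let the treatment $D$ be a fair coin and let $Y\sim N(0,1)$ be independent of it. With a constant outcome regression $\eta$, the score is $2(2D-1)(Y-\eta)-\theta$. Consider the contrived learner that returns the sign of $\sum_i(2D_i-1)$ over its training sample. The two-fold DML estimator $\tilde\theta$ satisfies
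$$\sqrt N\,\tilde\theta/2\leadsto G_0-\{\operatorname{sgn}(G_2)G_1+\operatorname{sgn}(G_1)G_2\}/\sqrt2,$$
where $G_0,G_1,G_2$ are independent standard normal variables. The limit has variance $2+2/\pi$, while the usual variance estimator reports $2$.

Averaging over all splits replaces the subtracted term by its conditional mean given $G=(G_1+G_2)/\sqrt2$, which is $G(2\Phi(G)-1)-2\Phi'(G)$. By Cramér's decomposition theorem, neither limit is normal. So the estimator itself has to change.

**Restoring Normality by Stabilization.** We divide the data into a slowly growing number of blocks and train the learner on unions of blocks. From the fitted influence functions we form a convex combination that barely moves when a moderate number of blocks are replaced, even adversarially.

This combination may still fail to converge. However, the inner product between two copies of it, computed from overlapping samples, concentrates. We show that this is enough to make the split-sample estimators jointly normal.

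**The Role of Repeated Splitting.** We then average over all splits. Put $t=1-1/K$. The part of the learned score that depends on $k$ blocks jointly is damped in variance by $t^k$. It is also inflated by at most $k+1$, because training and evaluation blocks can exchange roles. The worst case is
$$\kappa_K:=\max_{k\ge0}(k+1)t^k=K(1-1/K)^{K-1}.$$
Thus $\kappa_2=1$, $\kappa_3=4/3$, $\kappa_5\approx2.05$, and $\kappa_K\sim K/e$. We prove that this constant is minimax. This gives one answer to the question, raised in Section 3.4 of CCDDHNR, of what happens when the number of splits diverges.

The result is asymptotic. The number of calls to the learner may diverge arbitrarily slowly, but the construction needs many blocks, and we make no claim about its accuracy at practical sample sizes. We treat linear scores, which cover all the applications in Sections 4 and 5 of CCDDHNR.

### 1.2 Literature Overview

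Three bodies of work deal with the failure of (1.2).

The first gives up part of the data. A single split is valid for any learner and multiplies the variance by $K$. Chernozhukov, Demirer, Duflo and Fernández-Val (2025) aggregate such splits conservatively. Bickel (1982) trains on a vanishing fraction of the sample, Shi, Lu and Song (2020) aggregate over small training samples, and Luedtke and van der Laan (2016) use a martingale built from growing initial segments. To evaluate the score on nearly all the data, these last three methods must train on $o(N)$ observations. For an inconsistent learner this is a first-order restriction: least squares with $N/4$ regressors is not even defined on such samples.

The second keeps cross-fitting and restricts the learner. Austern and Zhou (2020) and Bayle et al. (2020) assume stability. Jiang et al. (2022) compute cross-fold covariances for particular estimators in proportional dimension. The closest work we know is Fava (2026), who obtains normality of cross-fitted estimators in nonregular problems under a locality condition. We restrict the learner only through the set in which its output lies.

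The third modifies the learner. Soloff, Barber and Willett (2024) show that bagging makes any bounded algorithm stable on average. The example above shows that averaging alone does not give normality. Our construction maximizes over deleted subsets, an idea also found in robust and private estimation (Steinhardt, Charikar and Valiant, 2018; Fang, Dong and Yi, 2022).

A separate literature weakens the rate conditions behind (1.1); see Gu et al. (2026), Hu and Simchi-Levi (2026), and Chernozhukov and Shi (2026). We leave (1.1) unchanged.

Our proof of joint normality adapts the fourth-moment method of de Jong (1990), Nualart and Peccati (2005), and Peccati and Tudor (2005). It follows the spectral arguments of Döbler and Peccati (2017) and Döbler, Vidotto and Zheng (2018), modified so that no fourth moments are needed. Our variance estimator has the within-minus-between form used by Wang and Lindsay (2014).

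**Plan of the Paper.** Section 2 constructs the stable combination. Section 3 defines the estimator and states the main results. Section 4 gives two applications. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|_{P,q}$ for the $L^q(P)$ norm, $[L]=\{1,\dots,L\}$, and $\operatorname{avg}$ for an equally weighted average. Constants $C$ do not depend on $N$ or $P$. The sample space, score and learner may depend on $N$.

## 2. Construction of Stable Ensembles

Fix positive integers $\ell,\nu,R$ and put $\bar\ell=\ell+3^R\nu$. Suppose that each set $A$ of $\ell$ blocks is assigned a vector $x_A$ in a Hilbert space. For a set $B$ of at least $\ell$ blocks, let $v(B)$ be the point of smallest norm in
$$\operatorname{conv}\{x_A:A\subset B,\ |A|=\ell\}.$$

**Definition 2.1 (Stable Ensemble).** Let $|B|=\bar\ell$. For $r=0,\dots,R$, let $B_r$ maximize $\|v(\cdot)\|$ among the subsets of $B$ of size $\bar\ell-3^r\nu$. Set
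$$s(B)=\frac1R\sum_{r=0}^{R-1}v(B_r).$$

When the $x_A$ are influence functions, $v(B)$ is their minimum-variance mixture. We therefore take the best mixture that survives the worst deletion, and average over the size of the deletion.

**Lemma 2.1 (Worst-Case Stability).** *Suppose that $\|x_A\|\le M$ for all $A$. If $|B|=|B'|=\bar\ell$ and $|B\setminus B'|\le\nu$, then*
$$\|s(B)-s(B')\|\le 2M/\sqrt R .$$

Represent each $v(B_r)$ by its vector of convex weights of smallest Euclidean norm. Averaging over $r$ gives convex weights $w_B(A)$, supported on $A\subset B$, with $s(B)=\sum_Aw_B(A)x_A$.

## 3. Inference with Arbitrary Learners

### 3.1 Definition of Stabilized DML

Fix $K\ge2$ and let $K$ divide $N$. Let $\Delta_N\to0$ bound the failure probability of the learner, as in Assumption 3.1 below. Choose integers $L,\nu,R\to\infty$, with $L$ a multiple of $2K$, such that
$$L=o(\log N),\qquad 2^L\Delta_N\to0,\qquad \nu/\sqrt L\to\infty,\qquad 3^R\nu/L\to0.\tag{3.1}$$
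Such a choice always exists. For instance, let $L$ grow slowly and take $\nu=\lceil L^{2/3}\rceil$ and $R=\lceil(\log L)/10\rceil$. Put $\ell=tL$, so that $\bar\ell/L\to t$. Throughout, $N$ is large enough that $\bar\ell\le L-L/(2K)$.

**Definition 3.1 (Stabilized DML).**

1) Form disjoint blocks $I_1,\dots,I_L$ of size $b=\lfloor N/(L+1)\rfloor$. Divide the remaining observations into $I_*$, of size $t(N-Lb)$, and $I_0$, of size $(N-Lb)/K$. Write $I_A=\bigcup_{j\in A}I_j$.

2) For each $A\subset[L]$ with $|A|=\ell$, train $\hat\eta_A$ on $I_*\cup I_A$. This set has exactly $N-N/K$ observations.

3) On $I_0$, compute the mean $\hat J_A$ of $\psi^a(W_i;\hat\eta_A)$ and the root $\bar\theta_A$ of $\sum_i\psi(W_i;\theta,\hat\eta_A)=0$. Set
$$x_A(i)=-\hat J_A^{-1}\psi(W_i;\bar\theta_A,\hat\eta_A),\qquad i\in I_0 .$$
Let $[x,y]_0=|I_0|^{-1}\sum_{i\in I_0}x(i)y(i)'$. Compute the weights $w_B$ of Section 2 using the norm $\|x\|^2=\operatorname{tr}[x,x]_0$.

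4) Call $F\subset[L]$ a *fold* if $|F|=L/(2K)$. For $A$ disjoint from $F$, let $\check\theta_{A,F}$ solve $\sum_{i\in I_F}\psi(W_i;\theta,\hat\eta_A)=0$. Let $\omega_F$ be the average of $w_B$ over all $B\subset F^c$ with $|B|=\bar\ell$. Put
$$\check\theta_F=\sum_A\omega_F(A)\check\theta_{A,F},\qquad \bar x_F=\sum_A\omega_F(A)x_A .$$

5) Average over all folds:
$$\hat\theta=\operatorname{avg}_F\check\theta_F,\qquad \hat V=2K\operatorname{avg}_F[\bar x_F,\bar x_F]_0-N\operatorname{avg}_F(\check\theta_F-\hat\theta)(\check\theta_F-\hat\theta)' .$$

To make the procedure symmetric in the blocks, we give each block an independent uniform label. Blocks are passed to the learner in the order of their labels, and ties in Definition 2.1 go to the smallest sum of labels. A randomized learner uses one seed throughout. A quantity that requires inverting a singular matrix is set to zero.

The dispersion across folds is *subtracted* in $\hat V$. The first term estimates the variance of one split-sample estimator, and the second estimates the part that averaging removes.

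### 3.2 Moment Condition Models with Linear Scores

Define
$$J(\eta)=\mathrm E\psi^a(W;\eta),\qquad u_\eta=-J(\eta)^{-1}\{\psi(\cdot;\theta_0,\eta)-\mathrm E\psi(W;\theta_0,\eta)\},\qquad \sigma^2(\eta)=\mathrm E[u_\eta u_\eta'].$$
Thus $\sigma^2(\eta)$ is the asymptotic variance obtained when $\eta$ comes from outside data and all $N$ observations are used to estimate $\theta_0$. Let $c_0,c_1>0$ and $q>2$ be constants, and let $\delta_N\to0$.

**Assumption 3.1 (Small Bias and Regularity).** For all large $N$ and all $P\in\mathcal P_N$, there is a set $\mathcal T_N$ with the following properties.

(a) Trained on $N-N/K$ i.i.d. observations, the learner lies in $\mathcal T_N$ with probability at least $1-\Delta_N$.

(b) $\|\mathrm E\psi(W;\theta_0,\eta)\|\le\delta_NN^{-1/2}$ for all $\eta\in\mathcal T_N$.

(c) $\|\psi(\cdot;\theta_0,\eta)\|_{P,q}\le c_1$ and $\|\psi^a(\cdot;\eta)\|_{P,q}\le c_1$ for all $\eta\in\mathcal T_N$.

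(d) The singular values of $J(\eta)$ are at least $c_0$ for all $\eta\in\mathcal T_N$. The eigenvalues of $\mathrm E[uu']$ are at least $c_0$ for all $u\in\operatorname{conv}\{u_\eta:\eta\in\mathcal T_N\}$.

Assumptions 3.1 and 3.2 of CCDDHNR imply this assumption, after a change of constants. Parts (a) and (c) appear there. Part (b) follows from their orthogonality and second-derivative bounds by Taylor's theorem. Part (d) follows from their conditions at $\eta_0$, because $\|J(\eta)-J(\eta_0)\|\le r_N$ and $\|u_\eta-u_{\eta_0}\|_{P,2}\le C(r_N+r_N')$. Here, by contrast, $\mathcal T_N$ need not shrink.

**Theorem 3.1 (Properties of Stabilized DML).** *Suppose that Assumption 3.1 and (3.1) hold. There are random matrices $V_N$ such that the following statements hold uniformly over $P\in\mathcal P_N$.*

*(a)* $\sqrt N\,V_N^{-1/2}(\hat\theta-\theta_0)\leadsto N(0,\mathrm I_d)$.

*(b) For all unit vectors $\alpha$,*
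$$c_0\le\alpha'V_N\alpha\le(\kappa_K+o(1))\sup_{\eta\in\mathcal T_N}\alpha'\sigma^2(\eta)\alpha .$$

*(c) For any non-random $\eta_0\in\mathcal T_N$,*
$$\sqrt N(\hat\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^Nu_{\eta_0}(W_i)+O_P\Big(L^{-1/2}+\delta_N+\sup_{\eta\in\mathcal T_N}\|u_\eta-u_{\eta_0}\|_{P,2}\Big).$$

Part (c) shows that, under (1.2), the estimator has the same influence function as DML for every $K$. It is then efficient whenever DML is.

**Theorem 3.2 (Variance Estimator).** *Under the same conditions, $\hat V-V_N\to_P0$ uniformly over $P\in\mathcal P_N$.*

The two theorems and Slutsky's lemma give intervals with exact asymptotic coverage.

**Corollary 3.1 (Uniformly Valid Confidence Intervals).** *Under the same conditions, $\sqrt N\,\hat V^{-1/2}(\hat\theta-\theta_0)\leadsto N(0,\mathrm I_d)$ uniformly over $\mathcal P_N$. For every $\alpha\neq0$ and $z>0$,*
$$\sup_{P\in\mathcal P_N}\Big|\mathrm P\Big(|\alpha'(\hat\theta-\theta_0)|\le z\sqrt{\alpha'\hat V\alpha/N}\Big)-(2\Phi(z)-1)\Big|\to0 .$$

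**Remark 3.1 (Retaining the Original Remainder).** One may report the DML estimator $\tilde\theta$ when $\sqrt N\|\hat\theta-\tilde\theta\|\le(\delta_N+L^{-1/2})^{1/2}$, and $\hat\theta$ otherwise. This moves $\hat\theta$ by $o(N^{-1/2})$, so Corollary 3.1 still holds. Under the assumptions of CCDDHNR, which include $r_N\vee r_N'\le\delta_N$, the reported estimator equals $\tilde\theta$ with probability tending to one. It therefore also satisfies their theorem with their remainder.

### 3.3 Optimality of the Constant

**Theorem 3.3 (Lower Bound).** *Fix $K\ge2$ and $\epsilon\in(0,1)$. There are scalar linear scores, learners and models $\mathcal P_N$ that satisfy Assumption 3.1 with $q=4$ and $\sup_{\eta\in\mathcal T_N}\sigma^2(\eta)\le1+\epsilon$, and have the following property. For every sequence of estimators $T_N$ and every $z>0$,*
$$\limsup_{N\to\infty}\inf_{P\in\mathcal P_N}\mathrm P\big(\sqrt N|T_N-\theta_0|\le z\big)\le2\Phi(z/\sqrt{\kappa_K})-1 .$$

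The estimator may know the model and call the learner without limit. Hence the factor $\kappa_K$ in Theorem 3.1(b) cannot be reduced by any method under Assumption 3.1.

## 4. Inference on Treatment Effects and Policy Values

Let $Y=g_0(D,X)+U$, where $D\in\{0,1\}$ and $\mathrm E[U\mid D,X]=0$. Put $p_0(a,X)=\mathrm P(D=a\mid X)$. Assume that $\|Y\|_{P,q}\le C$, $p_0\ge c$, and $\mathrm E[U^2\mid D,X]\ge c$ for some $c>0$. Define
$$\varphi_a(W;g,p)=g(a,X)+\frac{1\{D=a\}(Y-g(a,X))}{p(a,X)} .$$

**Corollary 4.1 (Randomized Experiments).** *Let $p_0$ be known, let $\theta_0=\mathrm E[g_0(1,X)-g_0(0,X)]$, and use the score $\varphi_1(W;g,p_0)-\varphi_0(W;g,p_0)-\theta$. If $\|\hat g\|_{P,q}\le C$ with probability at least $1-\Delta_N$, then Assumption 3.1 holds.*

In particular, every outcome learner with predictions clipped to a fixed interval is allowed, with $\Delta_N=0$.

For the second application, let $\theta_0=\mathrm E\max_ag_0(a,X)$. The nuisance parameter is $\eta=(g,p,\pi)$, where $\pi$ is a treatment rule.

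**Corollary 4.2 (Optimal Policy Value).** *Use the score $\varphi_{\pi(X)}(W;g,p)-\theta$. Suppose that, with probability at least $1-\Delta_N$, the learned $(g,p,\pi)$ satisfies $\|g\|_{P,q}\le C$, $c\le p\le1$, and*
$$\|g-g_0\|_{P,2}\|p-p_0\|_{P,2}+\{\theta_0-\mathrm Eg_0(\pi(X),X)\}\le\delta_NN^{-1/2}.$$
*Then Assumption 3.1 holds, with $C\delta_N$ in place of $\delta_N$.*

The learned rule may behave arbitrarily on the set where $g_0(1,X)=g_0(0,X)$.

## Appendix: Proofs of Results

### A.1 Useful Lemmas

Let $\xi=(\xi_1,\dots,\xi_L)$ have independent coordinates. An integrable function $X(\xi)$, real or Hilbert-valued, has a Hoeffding decomposition $X=\sum_{S\subset[L]}X_S$. Here $X_S$ depends only on $\xi_S$ and has mean zero in each of those coordinates. Write $\Pi_kX=\sum_{|S|=k}X_S$ for the part of degree $k$.

Let $\xi^Q$ be $\xi$ with the coordinates in $Q$ replaced by independent copies. Define $\mathsf P_sX=\mathrm E[X(\xi^Q)\mid\xi]$, where each index belongs to $Q$ independently with probability $1-s$. Then $\mathsf P_s$ is an average of conditional expectations, and $\mathsf P_s=\sum_ks^k\Pi_k$.

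Fix an integer $m\ge1$ and $\tau\in(0,1/m)$. Let $\Lambda_j$, for $0\le j\le m$, be the coefficient of $s^j$ in the polynomial interpolating $s\mapsto\mathsf P_s$ at $0,\tau,\dots,m\tau$. It is a linear combination of $\mathsf P_0,\dots,\mathsf P_{m\tau}$ with coefficients bounded by $C_m\tau^{-j}$. Interpolation is exact on $s^k$ for $k\le m$, so
$$\Lambda_j=\Pi_j+\sum_{k>m}\lambda_{jk}\Pi_k,\qquad|\lambda_{jk}|\le C_m'\tau .\tag{A.1}$$

In the first lemma, the $\xi_j$ are i.i.d., and $\xi_j$ contains the observations in $I_j$. For $f\in L^2(P)$ with mean zero, put $\mathbb G_jf=b^{-1/2}\sum_{i\in I_j}f(W_i)$.

**Lemma A.1 (Averaging over Splits).** *Let $U$ be a square-integrable symmetric function of $\bar\ell<L$ blocks, with values in the real mean-zero elements of $L^2(P)$.*

*(a) If $\bar U$ is the average of $U(\xi_B)$ over the $\bar\ell$-subsets of a set of $n$ blocks, then $\mathrm E\|\Pi_k\bar U\|^2\le(\bar\ell/n)^k\,\mathrm E\|\Pi_kU\|^2$.*

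*(b) Let $\bar Z=\sqrt L\operatorname{avg}\mathbb G_jU(\xi_B)$, where the average is over $|B|=\bar\ell$ and $j\notin B$. Then*
$$\|\mathrm EU\|^2\le\mathrm E\bar Z^2\le\sup_{k\ge0}(k+1)\Big(\frac{\bar\ell}{L-1}\Big)^k\,\mathrm E\|U\|^2 .$$

**Proof.** By symmetry, the component $U_S$ of $U(\xi_B)$ is the same for all $B\supset S$. For $|S|=k\le\bar\ell$, averaging multiplies it by $\pi_k=\binom{\bar\ell}k/\binom nk\le(\bar\ell/n)^k$. Hence
$$\mathrm E\|\Pi_k\bar U\|^2=\tbinom nk\pi_k^2\,\mathrm E\|U_S\|^2=\pi_k\,\mathrm E\|\Pi_kU\|^2,$$
which proves (a).

For (b), take $n=L-1$. Then
$$\bar Z=L^{-1/2}\sum_j\sum_{S\not\ni j}\pi_{|S|}\mathbb G_jU_S .$$
Terms with different sets $S\cup\{j\}$ are orthogonal, and $\mathrm E(\mathbb G_jU_S)^2=\mathrm E\|U_S\|^2$. Each set of size $k+1$ arises in $k+1$ ways. The Cauchy–Schwarz inequality gives $\mathrm E\bar Z^2\le\sum_k(k+1)\pi_k\mathrm E\|\Pi_kU\|^2$. The terms with $S=\emptyset$ give the lower bound. ∎

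**Lemma A.2 (Marginal Normality Implies Joint Normality).** *For each $N$, let $X_1,\dots,X_n$ be real functions of $\xi$ with $X_a=\Pi_{k_a}X_a$, where $n$ and the degrees $k_a\ge1$ are fixed. Suppose that, for all $a,a'$,*
$$\mathrm EX_aX_{a'}\to\Sigma_{aa'},\qquad X_a\leadsto N(0,\Sigma_{aa}),\qquad \max_j\sum_{S\ni j}\mathrm E(X_a)_S^2\to0 .$$
*Then $(X_1,\dots,X_n)\leadsto N(0,\Sigma)$.*

**Proof.** We may discard coordinates with $\Sigma_{aa}=0$ and rescale so that $\Sigma_{aa}=1$. Convergence in law together with convergence of second moments makes each $X_a^2$ uniformly integrable. We pass to subsequences freely. Let $X,Y$ be two of the variables, possibly equal, with degrees $k,l$ and limiting covariance $\varrho$. If $k\ne l$, then $\varrho=0$.

**Step 1 (Bessel's inequality in the limit).** Let $H$ be a uniformly integrable sequence of degree at most $m$. By (A.1), $\Pi_jH=\Lambda_jH$, so the $\Pi_jH$ are uniformly integrable. Suppose that $(H,\Pi_0H,\dots,\Pi_mH)\leadsto(H^*,H_0^*,\dots,H_m^*)$. We claim that
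$$\sum_{j=0}^m\mathrm E(H_j^*)^2\le\mathrm E(H^*)^2.\tag{A.2}$$

Fix $\tau$ so small that $\sum_j\lambda_{jk}^2\le1$ for all $k>m$. Then $\Lambda=(\Lambda_0,\dots,\Lambda_m)$ is a contraction in $L^2$ and is bounded in $L^1$. Let $H^{(M)}$ be $H$ clipped to $[-M,M]$. The function $y\mapsto\|y\|^2\wedge T$ is Lipschitz, so
$$\mathrm E[\|\Lambda H\|^2\wedge T]\le\mathrm E(H^{(M)})^2+C_T\,\mathrm E|H-H^{(M)}|.$$
Letting $N$, then $M$, then $T$ tend to infinity proves (A.2).

**Step 2 (The part of top degree).** Put
$$X\diamond Y:=\Pi_{k+l}(XY)=\sum_{S\cap S'=\emptyset}X_SY_{S'}=2^{k+l}\operatorname{avg}_{Q\subset[L]}\mathrm E[X\mid\xi_Q]\,\mathrm E[Y\mid\xi_{Q^c}].$$
The two factors on the right are independent and have uniformly integrable squares. Therefore $(X\diamond Y)^2$ is uniformly integrable.

Let $\mathfrak h$ be the direct sum over $j$ of the spaces of mean-zero square-integrable functions of $\xi_j$. View $X_S$ as an element of $\mathfrak h^{\otimes k}$, and let $f$ be the symmetrization of $\sum_SX_S$. Then $\mathrm EX^2=k!\|f\|^2$. Define $g$ from $Y$ in the same way.

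The tensor corresponding to $X\diamond Y$ differs from the symmetrized product $f\tilde\otimes g$ by a tensor of squared norm at most
$$\sum_{S\cap S'\ne\emptyset}\mathrm EX_S^2\,\mathrm EY_{S'}^2\le k\,\mathrm EX^2\max_j\sum_{S'\ni j}\mathrm EY_{S'}^2\to0 .$$
Write $\otimes_r$ for contraction of $r$ arguments. We use the following standard identities (Nourdin and Rosiński, 2014, Section 2), the second for $k=l$:
$$(k+l)!\,\|f\tilde\otimes g\|^2=k!\,l!\sum_{r=0}^{k\wedge l}\binom kr\binom lr\|f\otimes_rg\|^2,\tag{A.3}$$
$$(2k)!\,\langle f\tilde\otimes f,g\tilde\otimes g\rangle=2(k!)^2\langle f,g\rangle^2+(k!)^2\sum_{r=1}^{k-1}\binom kr^2\langle f\otimes_rg,g\otimes_rf\rangle .\tag{A.4}$$
Also, $\|f\otimes_rg\|^2=\langle f\otimes_{k-r}f,g\otimes_{l-r}g\rangle\le\|f\otimes_{k-r}f\|\|g\|^2$.

Keeping in (A.3) the term $r=0$, and also $r=k$ when $k=l$, gives
$$\liminf\mathrm E(X\diamond Y)^2\ge1+\varrho^2.\tag{A.5}$$

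**Step 3 (Intermediate degrees vanish).** Apply (A.2) to $H=X^2$. Its right side is $3$. Degree zero contributes $1$. Degree $2k$ contributes at least $2$, by (A.5) and uniform integrability. Thus
$$X^2=1+X\diamond X+o_P(1),\qquad\mathrm E(X\diamond X)^2\to2 .$$
By (A.3), $\|f\otimes_rf\|\to0$ for $0<r<k$. The same statements hold for $Y$.

If $(X,Y)\leadsto(X^*,Y^*)$, uniform integrability now yields
$$\mathrm E(X^*Y^*)^2=\lim\mathrm E[(1+X\diamond X)(1+Y\diamond Y)]=1+2\varrho^2 .$$
The last equality uses (A.4) when $k=l$ and orthogonality otherwise.

Apply (A.2) to $H=XY$. Degree zero contributes $\varrho^2$, and degree $k+l$ contributes at least $1+\varrho^2$. Hence $\Pi_j(XY)\to0$ for $0<j<k+l$, in probability and therefore in $L^1$.

Let $\nabla_jX=X(\xi^{\{j\}})-X(\xi)$. The operator $H\mapsto\sum_j\mathrm E[\nabla_jH\mid\xi]$ multiplies degree $r$ by $-r$. Expanding the product gives
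$$\Gamma(X,Y):=\frac12\sum_j\mathrm E[\nabla_jX\,\nabla_jY\mid\xi]=\frac12\sum_{r<k+l}(k+l-r)\Pi_r(XY)\to k\varrho\quad\text{in }L^1.\tag{A.6}$$

**Step 4 (Jumps are negligible).** Exchangeability of $\xi$ and $\xi^{\{j\}}$ gives, for square-integrable $H$,
$$k\,\mathrm E[XH]=\frac12\sum_j\mathrm E[\nabla_jX\,\nabla_jH].\tag{A.7}$$
Define a symmetric finite measure on $\mathbb R^2$ by
$$\int h\,d\mu_N=\frac1{2k}\sum_j\mathrm E[(\nabla_jX)^2h(X,X+\nabla_jX)].$$
By (A.6), both marginals converge to $N(0,1)$. So $\mu_N$ is tight, and any limit is the law of a pair $(G,G')$ with standard normal marginals.

Let $\Upsilon$ be independent and uniform on $[0,1]$. Taking $H=e^{izX}$ in (A.7) and passing to the limit gives
$$\mathrm E\exp\{iz(G+\Upsilon(G'-G))\}=e^{-z^2/2}.$$
Comparing second moments gives $1-\mathrm E(G-G')^2/6=1$, so $G=G'$. Consequently,
$$\sum_j\mathrm E[(\nabla_jX)^2(1\wedge|\nabla_jX|)]\to0.\tag{A.8}$$

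**Step 5 (Conclusion).** Let $Z=\sum_a\beta_aX_a$. Apply (A.7) to each $X_a$ with $H=e^{izZ}$, and expand $\nabla_jH$ to first order. With $d_j=\max_a|\nabla_jX_a|$, the total error is at most $C\sum_j\mathrm E[d_j^2(1\wedge d_j)]$, which vanishes by (A.8). Then (A.6) gives
$$\mathrm E[Ze^{izZ}]=iz\,(\beta'\Sigma\beta)\,\mathrm Ee^{izZ}+o(1),$$
locally uniformly in $z$. Solving this differential equation shows that $\mathrm Ee^{izZ}\to\exp(-z^2\beta'\Sigma\beta/2)$. ∎

### A.2 Proof of Lemma 2.1

If $S\subset S'$ and $|S|\ge\ell$, then $v(S)$ lies in the convex set that defines $v(S')$. The projection inequality gives
$$\|v(S)-v(S')\|^2\le\|v(S)\|^2-\|v(S')\|^2.\tag{A.9}$$
In particular, deleting blocks cannot decrease $\|v\|$. So $g_r:=\|v(B_r)\|^2$ is nondecreasing in $r$ and lies in $[0,M^2]$.

For $r<R$, let $S_r=B_r\cap B_r'$. This set omits at most $2\cdot3^r\nu+\nu\le3^{r+1}\nu$ elements of $B$. Hence $|S_r|\ge\ell$ and $\|v(S_r)\|^2\le g_{r+1}$. By (A.9) and the Cauchy–Schwarz inequality,
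$$\frac1R\sum_{r<R}\|v(B_r)-v(S_r)\|\le\frac1R\sum_{r<R}\sqrt{g_{r+1}-g_r}\le\frac M{\sqrt R}.$$
The same bound holds for $B'$. The triangle inequality completes the proof. ∎

### A.3 Proof of Theorems 3.1 and 3.2 and Corollary 3.1

It suffices to argue along an arbitrary sequence $P_N\in\mathcal P_N$. Let $\xi_j$ consist of the data and label of block $j$. Let $\mathcal O$ consist of the data in $I_*\cup I_0$ and the seed of the learner. For $\mathbb R^d$-valued functions, write $[u,\tilde u]=\int u\tilde u'\,dP$. By (3.1), $C^L=N^{o(1)}$ for every fixed $C$, and $|I_0|=N^{1-o(1)}$.

**Step 1 (Reduction).** For the analysis, replace any output of the learner that lies outside $\mathcal T_N$ by a fixed element of $\mathcal T_N$. This changes the procedure with probability at most $2^L\Delta_N\to0$.

Fix $\eta\in\mathcal T_N$, and let $x$ be the corresponding vector in part 3) of Definition 3.1. By Chebyshev's inequality and Assumption 3.1(b)–(c), outside an event of probability $CN^{-1/4}$, the means over $I_0$ of $\psi^a(W_i;\eta)-J(\eta)$ and $\psi(W_i;\theta_0,\eta)$ have norms at most $N^{-1/3}$. In that case,
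$$\|x(i)-u_\eta(W_i)\|\le CN^{-1/3}\big(1+\|\psi^a(W_i;\eta)\|+\|\psi(W_i;\theta_0,\eta)\|\big).$$
By Markov's inequality, the empirical $L^2$ norm of this difference is at most $CN^{-1/5}$ outside an event of probability $CN^{-1/4}$.

For $\eta,\tilde\eta\in\mathcal T_N$, the von Bahr–Esseen inequality with exponent $p=(q/2)\wedge2$ gives
$$\mathrm E\|[u_\eta,u_{\tilde\eta}]_0-[u_\eta,u_{\tilde\eta}]\|\le C|I_0|^{-(1-1/p)}.$$
Thus there are constants $M$ and $a>0$ such that $\mathrm P(\|x\|>M)\le CN^{-a}$. Replace every $x_A$ of norm above $M$ by zero. This also changes the procedure with probability $o(1)$. All the inner products are now bounded. After decreasing $a$, we obtain, uniformly over $\eta,\tilde\eta\in\mathcal T_N$,
$$\mathrm E\|[x,\tilde x]_0-[u_\eta,u_{\tilde\eta}]\|\le CN^{-a}.\tag{A.10}$$
The bound also holds for random $\eta,\tilde\eta$ that are independent of the data in $I_0$.

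Next consider the at most $4^L$ disjoint pairs $(A,F)$. Given $\hat\eta_A$, the means of $\psi^a$ and $\psi(\cdot;\theta_0,\hat\eta_A)$ over $I_F$ have variances $O(1/N)$. Their largest deviation over all pairs is therefore $O_P(2^LN^{-1/2})$. Solving the linear estimating equation gives
$$\max_{A,F}\sqrt N\Big\|\check\theta_{A,F}-\theta_0-\frac1{|I_F|}\sum_{i\in I_F}u_{\hat\eta_A}(W_i)\Big\|=O_P(\delta_N+4^LN^{-1/2}).$$

Define
$$U(\xi_B)=\sum_Aw_B(A)u_{\hat\eta_A},\qquad \bar U_F=\operatorname{avg}_{B\subset F^c}U(\xi_B),$$
$$\mathcal Z_F(f)=\frac{\sqrt L}{|F|}\sum_{j\in F}\mathbb G_jf,\qquad Z_F=\mathcal Z_F(\bar U_F),\qquad \bar Z=\operatorname{avg}_FZ_F.$$
Given $\mathcal O$, the function $U$ is symmetric in its blocks. Its values have $P$-mean zero and $L^q(P)$ norm at most $C$. Since the weights are convex, uniformly in $F$,
$$\sqrt N(\check\theta_F-\theta_0)=\sqrt{N/(Lb)}\;Z_F+O_P(\delta_N+4^LN^{-1/2}),\tag{A.11}$$
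where $N/(Lb)=1+O(1/L)$. The Marcinkiewicz–Zygmund inequality bounds the $q$-th moments of $Z_F$ and $\bar Z$ given $\mathcal O$. Set
$$V_N=\mathrm E[\bar Z\bar Z'\mid\mathcal O].$$

**Step 2 (Inner products concentrate).** For $B,B'$ of size $\bar\ell$ and $Q\subset[L]$, put $O_{B,B',Q}=[U(\xi_B),U(\xi^Q_{B'})]$. We claim that
$$\epsilon_N(\mathcal O):=\max_{B,B',Q}\mathrm E\Big[\big\|O_{B,B',Q}-\mathrm E[O_{B,B',Q}\mid\mathcal O]\big\|\ \Big|\ \mathcal O\Big]\to_P0.\tag{A.12}$$

Let $\hat O_{B,B',Q}=[s(B),s^Q(B')]_0$, where $s^Q$ is computed from $\xi^Q$. By convexity of the weights, $\|\hat O-O\|$ is at most the largest error of the form (A.10) over at most $4^L$ pairs of training sets. Summing also over $Q$ gives
$$\mathrm E\max_{B,B',Q}\|\hat O_{B,B',Q}-O_{B,B',Q}\|\le C8^LN^{-a}\to0.\tag{A.13}$$

Fix $\mathcal O$. An entry $h$ of $\hat O_{B,B',Q}$ is a function of $L$ independent pairs, each consisting of a block and its copy. It is bounded by $M^2$. By Lemma 2.1, changing any $\nu$ pairs changes $h$ by at most $4M^2/\sqrt R$.

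For a product measure on $L$ coordinates, the probability of lying at Hamming distance at least $\nu$ from a set $\mathcal A$ is at most $e^{-\nu^2/L}/\mathrm P(\mathcal A)$ (Talagrand, 1995, Proposition 2.1.1). Apply this to the sets on which $h$ is at most, and at least, its median. We obtain
$$\mathrm P\big(|h-\operatorname{med}h|>4M^2/\sqrt R\ \big|\ \mathcal O\big)\le4e^{-\nu^2/L}.$$
Together with (3.1) and (A.13), this proves (A.12).

In Steps 3 and 4 we condition on an arbitrary sequence of values of $\mathcal O$ with $\epsilon_N(\mathcal O)\to0$. By (A.12), conclusions that hold along all such sequences hold in probability. We also fix a unit vector $\alpha$ and write $U,Z_F,\bar Z$ for their projections on $\alpha$.

**Step 3 (Joint normality).** Fix $k\ge0$ and any sequence of folds $F$. For a mean-zero random function $f$ depending only on $\xi_{F^c}$,
$$\mathrm E\mathcal Z_F(f)^2=2K\,\mathrm E\|f\|^2,\qquad\Pi_{k+1}\mathcal Z_F(f)=\mathcal Z_F(\Pi_kf).$$
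Take $f=\Lambda_k\bar U_F$, with $m=k+1$ and $\tau$ fixed. By (A.1), $\mathcal Z_F(f)$ is within $C_k\tau$ of $\Pi_{k+1}Z_F$ in $L^2$. Also, $\|f\|_{P,q}\le C_{k,\tau}$.

The variable $\|f\|^2$ is a linear combination, with total absolute weight at most $C_{k,\tau}$, of terms
$$\mathrm E\big[\langle U(\xi_B^{Q_1}),U(\tilde\xi_{B'}^{Q_2})\rangle\ \big|\ \xi\big],$$
where the two resamplings use independent copies. The pair $(\xi^{Q_1},\tilde\xi^{Q_2})$ has the law of $(\xi,\xi^{Q_1\cup Q_2})$. Jensen's inequality therefore gives
$$\mathrm E\big|\|f\|^2-\mathrm E\|f\|^2\big|\le C_{k,\tau}\,\epsilon_N(\mathcal O)\to0.$$

Given $\xi_{F^c}$, the variable $\mathcal Z_F(f)$ is a normalized sum of i.i.d. terms with bounded $q$-th moments. Lyapunov's theorem shows that it converges to $N(0,\sigma^2)$ along any subsequence on which its variance converges to $\sigma^2$. Letting $\tau\to0$ gives the same property for $\Pi_{k+1}Z_F$.

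The variable $X=\Pi_{k+1}Z_F$ is symmetric in the blocks of $F$ and in those of $F^c$. Since $\sum_j\sum_{S\ni j}\mathrm EX_S^2=(k+1)\mathrm EX^2$, it follows that $\max_j\sum_{S\ni j}\mathrm EX_S^2\le C(k+1)/L$. Lemma A.2 now applies to any fixed number of variables $\Pi_{k+1}Z_F$, with different $k$ and $F$.

By Lemma A.1(a),
$$\mathrm E(\Pi_{k+1}Z_F)^2\le C\Big(\frac{\bar\ell}{L-|F|}\Big)^k,\qquad \frac{\bar\ell}{L-|F|}\to\frac{2K-2}{2K-1}<1.$$
High degrees are therefore uniformly negligible in $L^2$. Moreover, sampling $n$ folds at random shows that $\bar Z$ is within $C/\sqrt n$ in $L^2$ of the average of $Z_F$ over some deterministic list of $n$ folds. Thus, for any sequences of folds $F,F'$,
$$\text{every subsequential limit of }(\bar Z,Z_F,Z_{F'})\text{ is centered Gaussian.}\tag{A.14}$$
The covariances converge along such a subsequence, because the $q$-th moments are bounded.

**Step 4 (Dispersion across folds).** Let $D_F=Z_F-\bar Z$, and let $\Omega=(\mathrm ED_FD_{F'})_{F,F'}$. This matrix is positive semidefinite and annihilates constant vectors. Its entries depend only on $|F\cap F'|$.

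Such a matrix acts as a scalar on each eigenspace of the Johnson scheme. These spaces have dimensions $\binom Li-\binom L{i-1}$ for $0\le i\le|F|$, and $i=0$ corresponds to the constants (Delsarte, 1973). As $|F|\le L/4$, every nonzero eigenvalue of $\Omega$ has multiplicity at least $L-1$. Hence $\operatorname{tr}\Omega^2\le(\operatorname{tr}\Omega)^2/(L-1)$, or
$$\operatorname{avg}_{F,F'}(\mathrm ED_FD_{F'})^2\le C/(L-1).$$

So $|\mathrm ED_FD_{F'}|\le L^{-1/4}$ for all but a vanishing fraction of the pairs. By (A.14), $\operatorname{Cov}(h(D_F),h(D_{F'}))\to0$ uniformly over those pairs, for every bounded continuous $h$. Thus $\operatorname{avg}_Fh(D_F)-\mathrm Eh(D_F)\to_P0$. Bounded $q$-th moments extend this to $h(x)=x^2$.

Symmetry gives $\mathrm EZ_F\bar Z=\mathrm E\bar Z^2$, and (A.12) with $Q=\emptyset$ shows that $\operatorname{avg}_F\|\bar U_F\|^2$ concentrates. Therefore
$$\operatorname{avg}_FD_F^2=\mathrm EZ_F^2-\mathrm E\bar Z^2+o_P(1)=2K\operatorname{avg}_F\|\bar U_F\|^2-\alpha'V_N\alpha+o_P(1).\tag{A.15}$$

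**Step 5 (Conclusion).** Choose $F$ uniformly, then $B\subset F^c$ and $j\in F$ uniformly. The pair $(B,j)$ is uniform over all pairs with $j\notin B$. So $\bar Z$ is the statistic in Lemma A.1(b). That lemma, Assumption 3.1(d), and convexity of the squared norm give Theorem 3.1(b).

By (A.14) and the Cramér–Wold device, $\bar Z$ is asymptotically $N(0,V_N)$ given $\mathcal O$. The eigenvalues of $V_N$ are bounded and bounded away from zero, so (A.11) proves Theorem 3.1(a).

For Theorem 3.1(c), apply Lemma A.1(b) to each coordinate of $U-u_{\eta_0}$. This gives
$$\bar Z=(Lb)^{-1/2}\sum_{i\in I_{[L]}}u_{\eta_0}(W_i)+O_P\Big(\sup_{\eta\in\mathcal T_N}\|u_\eta-u_{\eta_0}\|_{P,2}\Big).$$
Restoring the observations in $I_*\cup I_0$ and the normalization costs $O_P(L^{-1/2})$.

Finally, (A.13) with $Q=\emptyset$ gives $\max_F\|[\bar x_F,\bar x_F]_0-[\bar U_F,\bar U_F]\|\to_P0$. With (A.11) and (A.15), this yields $\alpha'(\hat V-V_N)\alpha\to_P0$. Polarization proves Theorem 3.2. Since the normal approximation holds given $\mathcal O$, which determines $V_N$, both statements of Corollary 3.1 follow. ∎

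### A.4 Proof of Theorem 3.3

**Step 1 (The model).** There are $M=\lceil N^{2+1/(2K)}\rceil$ cells, each with $K$ slots. Cell $c$ has a value $y_c\in\mathbb R$. Its slots hold numbers in $[0,1)$ whose sum is $\Phi(y_c)$ modulo one. These numbers determine $P$, and the target is $\theta_0=M^{-1}\sum_cy_c$.

One observation consists of $N$ independent uniform draws of a slot, each reported with its content, and an independent variable $\zeta\sim N(0,\epsilon/2)$. Put
$$\rho=\frac{N^2}{MK}\to0,\qquad p=(t\rho)^{K-1},\qquad v=Np\to\infty.$$

The learner returns the list $\eta$ of cells for which exactly $K-1$ slots were seen in training, with their contents. A new draw *completes* cell $c$ if it is the missing slot of a listed cell. In that case $y_c$ can be computed from the draw and $\eta$. Use the score
$$\psi(W;\theta,\eta)=\zeta+\frac1v\sum_{\text{completing draws in }W}(y_c-\theta).$$

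Place the following prior on $P$. Draw $\mu\sim N(0,1)$, and then draw the $y_c$ independently from $N(\mu,v)$. Independently across cells, draw the slot contents uniformly subject to their sum. Any $K-1$ contents of a cell are then independent of its value.

**Step 2 (The assumptions hold).** Let $m$ be the length of the list. Let $n_*$ be the number of cells all of whose slots appear in the full sample. The training sample contains $tN^2$ draws and the full sample contains $N^2$. Since $\rho\to0$,
$$\mathrm Em\sim MKp,\qquad\mathrm En_*\sim M\rho^K .$$
Both means are at least of order $N^{3/2}$. Changing one draw changes either count by at most two, so both variances are $O(N^2)$ by the Efron–Stein inequality. Each count is therefore $1+o_P(1)$ times its mean. In particular,
$$J(\eta)=-m/(MKp)=-1+o_P(1).$$

The set of listed cells is independent of the values. Under the joint law of the prior and the sample, the averages over listed cells satisfy
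$$\operatorname{avg}(y_c-\theta_0)=O_P\big(\sqrt{v/m}\big)=O_P\big(\sqrt{\rho/N}\big),$$
$$\operatorname{avg}(y_c-\theta_0)^2/v\to_P1,\qquad\operatorname{avg}(y_c-\theta_0)^4/v^2\to_P3 .$$
The first relation shows that the score has bias $o_P(N^{-1/2})$. The second gives $\sigma^2(\eta)=1+\epsilon/2+o_P(1)$. The third and Rosenthal's inequality bound the fourth moment of the score by a constant, with probability tending to one.

The variable $-v\psi^a$ is binomial with mean $(1+o_P(1))v$, so $\psi^a$ also has a bounded fourth moment. Every convex combination of influence functions with $J(\eta)$ near $-1$ contains the independent term $\zeta$ with coefficient near one. This gives Assumption 3.1(d).

Let $\mathcal T_N$ be the set of lists with correct contents that satisfy these bounds, with deterministic tolerances that vanish sufficiently slowly. The joint probability that the learner falls outside $\mathcal T_N$ is at most $\Delta_N^2$ for some $\Delta_N\to0$. Let $\mathcal P_N$ consist of the laws under which this probability is at most $\Delta_N$. Then Assumption 3.1 holds. By Markov's inequality, $\mathcal P_N$ has prior probability at least $1-\Delta_N$.

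**Step 3 (The posterior).** The sample carries information about $(\mu,y_1,\dots,y_M)$ only through the values of the $n_*$ fully observed cells. The posterior of $\theta_0$ is therefore normal, with variance at least
$$\frac{(1-n_*/M)^2}{1+n_*/v}=(1+o_P(1))\frac{N(t\rho)^{K-1}}{M\rho^K}=(1+o_P(1))\frac{\kappa_K}N .$$
An interval of length $2z/\sqrt N$ has posterior probability at most $2\Phi(z/\sqrt{\kappa_K})-1+o_P(1)$. Taking expectations and discarding the prior mass outside $\mathcal P_N$ proves the theorem. ∎

### A.5 Proof of Corollaries 4.1 and 4.2

In both cases $J(\eta)=-1$. The moment bounds follow from the bounds on $Y$ and $g$ and the lower bounds on $p$ and $p_0$. Also,
$$\mathrm E[\varphi_a(W;g,p)\mid X]-g_0(a,X)=\{g(a,X)-g_0(a,X)\}\Big\{1-\frac{p_0(a,X)}{p(a,X)}\Big\}.$$
The bias is therefore zero in Corollary 4.1. In Corollary 4.2 it is at most $C\delta_NN^{-1/2}$, by the Cauchy–Schwarz inequality.

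Any convex combination of the influence functions has the form $h(D,X)U+\tilde h(D,X)$, where $|h(0,X)|+|h(1,X)|\ge1$. Its variance is at least $\mathrm E[h(D,X)^2U^2]\ge c^2/2$. This verifies Assumption 3.1(d). ∎
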